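# A mistake bound for the simplex algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The examples of a linear classification problem arrive one at a time, and after each arrival the simplex algorithm restores optimality from its previous basis. We ask how many pivot steps this takes in total. We show that, after a small random perturbation of the right-hand side and the objective, any fixed stream of $n$ examples in dimension $d$ with margin $\lambda$ costs $\lambda^{-4}\,\mathrm{polylog}(nd/\lambda)$ expected pivots, summed over all $n$ linear programs. The exponent 4 is tight for this algorithm. The proof needs no dimension reduction, and it applies to $\ell_1$ margins and to arbitrary zero-sum games.

## 1 Introduction

A main practical strength of the simplex algorithm is re-optimization. When a constraint is added to a solved linear program, a few dual pivots usually repair the old basis. Theoretical bounds, however, mostly concern a single program solved from scratch.

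Hazan and Karnin [HK12] showed that a single classification program with a large margin can be solved in polylogarithmically many pivots. The oldest consequence of a large margin is of a stronger kind. By Novikoff's theorem [Nov62], the Perceptron makes at most $1/\lambda^2$ updates over an entire stream of examples, in any order. Does the simplex algorithm have such a bound?

There is reason for doubt. The Perceptron may forget old examples and settles for any separator. The simplex algorithm must satisfy every constraint seen so far and return to an exactly optimal vertex each time. We show that the answer is nevertheless positive: a stream of $n$ programs can be solved with a polylogarithmic number of pivots altogether. We also determine the algorithm's dependence on the margin, up to logarithmic factors.

### 1.1 Related work

The closest work is [HK12]. It projects the data to low dimension, perturbs it, and applies smoothed analysis [ST04, Ver09] to obtain $\tilde O(\log^{11}(n)/\lambda^{14})$ pivots for one program. Smoothed bounds have since improved considerably [BH25]. Kelner and Spielman [KS06] perturb the right-hand side by exponential noise, and Bach, Black, Huiberts and Kafer [BBHK25] analyze the bound and cost perturbations used by solvers. These bounds concern one program and are polynomial in the dimension in which it is solved. We make no claim to the best exponent for a single solve.

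Adding constraints one at a time is classical for random data [AKS87] and for a random order [Sei91]. Recent work studies learned warm starts for the simplex method [PRSG26] and warm-started interior point methods with a cost per round [Har26]. We know of no earlier bound on the total number of pivots, for an arbitrary order, that is sublinear in the length of the stream.

In online learning, following a perturbed leader is known to require few changes of leader [KV05]. Our objective is a minimum over the examples rather than a sum, and we must also pay for walking from one leader to the next.

## 2 Preliminaries

### 2.1 Linear classification

The examples are the rows of $A\in[-1,1]^{n\times d}$, with $n,d\ge2$ and the labels absorbed into the signs. The matrix is arbitrary but fixed before the algorithm draws its randomness. We write $\Delta_I$ for the probability simplex on an index set $I$, and $\Delta_d=\Delta_{[d]}$. Vectors are padded with zeros when needed.

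**Definition 1.** The margin of the first $m$ rows is $\lambda_m=\max_{x\in\Delta_d}\min_{i\le m}(Ax)_i$.

This is the $\ell_1$ margin used in boosting, and also the value of a zero-sum game. Negative weights are obtained by including negated features.

### 2.2 Linear programming with perturbed data

A standard Gumbel variable has distribution function $F(s)=\exp(-e^{-s})$ and density $f(s)=e^{-s}F(s)$. Note that
$$-f'\le f,\qquad f\le 1-F. \tag{1}$$
Fix $\sigma\in(0,1/2]$ and put
$$\beta=1/\sigma,\qquad B=\beta A,\qquad M=nd\beta,\qquad \Lambda=\ln M.$$
Let $r\in\mathbb R^n$ and $c\in\mathbb R^d$ have independent standard Gumbel entries. After $m$ rows we solve
$$LP_m:\qquad \max\ t+\langle c,x\rangle\quad\text{s.t.}\quad x\in\Delta_d,\quad (Bx)_i\ge t+r_i\ \ \forall i\le m .$$
Up to scaling, this is the maximum margin program with noise of size $\sigma$ in its right-hand side and objective. Its value is denoted $V_m$. Arithmetic is exact, and $C,C_1,C_2,\dots$ denote absolute constants.

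### 2.3 Statement of our results

Given a lower bound $\lambda\le 1/2$ on the margin, the *classification algorithm* puts the artificial row $(2\lambda,\dots,2\lambda)$ at the head of the stream, counting it among the $n$ rows. It sets $\sigma=\lambda/(16\ln(nd))$ and solves $LP_1,\dots,LP_n$ by the warm-started dual simplex method with the shadow vertex rule (Algorithm 1).

**Theorem 1.** *On every stream with margin at least $\lambda$, the classification algorithm makes*
$$O\big(\log^{11}(nd/\lambda)/\lambda^4\big)$$
*expected pivot steps in total. With probability at least $1-1/(nd)$, the solution of every $LP_m$ has margin at least $\lambda/2$ on the first $m$ rows.*

**Theorem 2.** *For every large $n$ there is a stream with $d=O(n)$ and margin at least $\lambda=\Theta(\log n/\sqrt n)$ on which the classification algorithm makes at least $\lambda^{-4}/\log^{O(1)}n$ expected pivot steps.*

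**Euclidean margins.** Suppose, as in [HK12], that $\|A_i\|_2\le1$ and $\langle A_i,x^*\rangle\ge\lambda$ for a unit vector $x^*$. Draw $p=\lceil C\ln n/\lambda^2\rceil$ standard Gaussian vectors $g_j$ in advance. Use the $2p$ features $\pm\langle A_i,g_j\rangle/R$, where $R=\sqrt{2\ln(4n^2p)}$.

The variable $\mathrm{sign}\langle x^*,g_j\rangle\cdot\langle A_i,g_j\rangle$ is subgaussian with mean at least $\sqrt{2/\pi}\,\lambda$. So with probability at least $1-1/n$, the features lie in $[-1,1]$ and have $\ell_1$ margin at least $\lambda/(2R)$. On this event, Theorem 1 bounds the expected pivots for the whole stream by $O(\log^{13}(n/\lambda)/\lambda^4)$.

**The LP perspective.** The margin enters only through the decrease of the optimal value. Theorem 6 shows that each decrease of $\sigma$ costs about $\sigma^{-4}$ pivots. Thus, for any zero-sum game with entries in $[-1,1]$ whose rows arrive online, an $\varepsilon$-optimal strategy is maintained with $\varepsilon^{-5}\,\mathrm{polylog}(nd/\varepsilon)$ expected pivots in total.

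## 3 Our Techniques

The algorithm walks on a dual polyhedron that depends on $c$ and not on $r$. Following [KS06], we compare the length of the walk with the length of a typical edge. We measure both in $\ell_1$, and the dimension is replaced by a sparsity parameter $K\approx\sigma^{-2}$.

The noise $r$ makes the walk short. Integration by parts is a standard way to prove stability of a perturbed leader [ALST14]. Applied directly, it would charge something to each of the $n$ insertions. We weight it by the dual variable of the new row, so that the charges can be paid by the decrease in value, which telescopes.

The noise $c$ makes the edges long. For Gumbel noise there is an exact formula for the density of edges. It shows that the tight columns behave like an independent sample from a softmax distribution, in the sense of Wald's likelihood ratio identity. An edge direction preserves the slacks of this sample, so by a generalization argument it changes most other slacks slowly.

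The walk turns out to have length about $K$ and its edges have length about $1/K$, which gives $K^2$ pivots. A Gaussian instance attains both estimates.

## 4 Tool Set

### 4.1 Sparse approximation

The following is the sampling argument of Maurey, used for games in [Alt94, LY94].

**Lemma 3.** *For $0<\tau\le2\beta$ there is a set $\mathcal N_\tau$ of at most $\exp(40\beta^2\Lambda^2/\tau^2)$ vectors such that every $w\in\mathbb R^n$ with $\|w\|_1=1$ has some $w'\in\mathcal N_\tau$ with $\|B^\top(w-w')\|_\infty\le\tau/4$.*

*Proof.* Average $s=\lceil32\beta^2\ln(4d)/\tau^2\rceil$ independent signed basis vectors of mean $w$. By Hoeffding's inequality this succeeds with probability at least $1/2$. There are at most $(2n)^s$ such averages. ∎

### 4.2 The shadow vertex method

The dual of $LP_m$ minimizes $u-\langle r,y\rangle$ over
$$Q_m=\{(y,u):\ y\in\Delta_m,\ \ u\ge (B^\top y)_j+c_j\ \ \forall j\}.$$
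Each $Q_m$ is a face of $Q_n$. For nonempty $I\subseteq[m]$ and $J\subseteq[d]$, consider the affine map
$$\Theta_{IJ}(y,u)=\big(u-(B^\top y)_j\big)_{j\in J}$$
on the $|I|$-dimensional space $\{\operatorname{supp}y\subseteq I,\ \sum y_i=1\}$. Call $c$ *generic* if $c_J$ lies in the image of $\Theta_{IJ}$ only when that map is onto. Almost every $c$ is generic, and then $Q_m$ is simple.

A *label* is a pair $e=(I,J)$ for which $\Theta_{IJ}$ is onto and either $|I|=|J|$ (a vertex label) or $|I|=|J|+1$ (an edge label). We always write $k=|J|$. The label names the possibly empty face on which $\operatorname{supp}y\subseteq I$ and the columns $J$ are tight. Every vertex and bounded edge has exactly one label.

An edge label has a direction $(w,\gamma)$, normalized so that
$$\operatorname{supp}w\subseteq I,\qquad \|w\|_1=1,\qquad \textstyle\sum_i w_i=0,\qquad (B^\top w)_j=\gamma\ \ \forall j\in J.$$
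Let $\ell_e$ be the $\ell_1$ length of the edge in the $y$ coordinates, or 0 if it is absent. Its endpoints satisfy $y^+-y^-=\ell_ew$.

By complementary slackness, a vertex or edge with label $e$ is optimal exactly when $r$ lies in
$$W_e=\{r\in\mathbb R^m:\ \exists x\in\Delta_J,\ t\ \text{ with }(Bx)_i\ge t+r_i\ \ \forall i\le m,\text{ and equality on }I\}.$$
This set depends only on $I$ and the columns $J$ of $B$, and **not on $c$**. For an edge label it lies in the hyperplane $\langle w,r\rangle=\gamma$, and we call it a wall.

Let $m\ge2$. By *line $i$* we mean the line through $r$ parallel to the $i$-th axis, parametrized by its $i$-th coordinate $s$. For almost every $r$, it crosses the walls of the edges of $Q_m$ one at a time. As $s$ increases from $-\infty$, the optimum moves along these edges and $y_i$ increases from 0. This is the shadow vertex method [GS55].

Suppose $r$ has a product density $\varphi=\prod_i f_i$, and put $a_e=\|w\|_2^{-1}\int_{W_e}\varphi$, using surface measure.

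**Lemma 4.** *For every edge label and every $i\le m$,*
$$|w_i|\,a_e=\mathbb E\big[f_i(s)\,\mathbf 1\{\text{line $i$ crosses $W_e$, at parameter }s\}\big]. \tag{2}$$
*The same holds with $W_e$ replaced by a Borel subset. If $f_i$ is a shifted Gumbel density, then for generic $c$ and every function $h\ge0$,*
$$\sum_{\text{edges }e\text{ of }Q_m}a_e\,w_i\,\big(h(y^+)-h(y^-)\big)\le\mathbb E\,h(y), \tag{3}$$
*where $y$ is the optimal vertex.*

*Proof.* Projecting the hyperplane along the $i$-th axis multiplies area by $|w_i|/\|w\|_2$, which gives (2). Hence the left side of (3) is the expected sum of the jumps of $h(y)$ along line $i$, weighted by $f_i$. Integrating by parts, it equals $\mathbb E\int h(y(s))(-f_i'(s))\,ds$. Now apply (1). ∎

### 4.3 The density of edges and vertices

Define
$$q_j(y)=\frac{e^{(B^\top y)_j}}{\sum_l e^{(B^\top y)_l}},\qquad q_J=\prod_{j\in J}q_j.$$
For an edge label, $\int_eh$ is the integral of $h(y)$ against $\ell_1$ arclength. For a vertex label it is the value of $h$ at the vertex. In both cases it is 0 if the face is empty. On $\Delta_I$ we use Lebesgue measure in any $|I|-1$ of the coordinates.

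**Lemma 5.** *Let $\omega\in[0,\infty)^d$ be nonzero. Let $\mathbb E_\omega$ denote expectation when each $c_j$ is shifted by $\ln\omega_j$, where $\omega_j=0$ deletes the column. For each label there is a constant $C_e$, independent of $\omega$, such that for all measurable $h\ge0$,*
$$\mathbb E_\omega\int_eh=C_e\int_{\Delta_I}h(y)\,q_J(y)\,\frac{\prod_{j\in J}\omega_j}{\langle q(y),\omega\rangle^k}\,dy. \tag{4}$$

*Proof.* Change variables from $c_J$, together with arclength in the case of an edge, to $(y,u)$. The Jacobian is constant. The density of $c_J$ at $\Theta_{IJ}(y,u)$, times the probability that the other columns are satisfied, is
$$e^{-ku}\prod_{j\in J}\omega_je^{(B^\top y)_j}\cdot\exp\Big(-e^{-u}\sum_j\omega_je^{(B^\top y)_j}\Big).$$
Integrate over $u$, using $\int e^{-ku}\exp(-Se^{-u})\,du=(k-1)!/S^k$. ∎

We also use the divergence theorem in the following form. For smooth $\Gamma$, $|I|\ge2$ and $i\in I$,
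$$\int_{\Delta_{I\setminus i}}\Gamma=\int_{\Delta_I}\Big((|I|-1)\Gamma+\langle y-\mathbf e_i,\nabla\Gamma\rangle\Big). \tag{5}$$

## 5 Algorithm and Analysis

---
**Algorithm 1** online simplex

1. Input: $\sigma$, and the rows of $A$ one at a time.
2. Draw $c$ and $r_1$. Solve $LP_1$ by choosing the column that maximizes $B_{1j}+c_j$.
3. For $m=2,\dots,n$:
   - Read row $m$ and draw $r_m$.
   - If the current solution violates the new constraint, follow line $m$ from $s=-\infty$ to $s=r_m$ by shadow vertex pivots on $Q_m$.
   - Output the optimal $x$ of $LP_m$.
---

Each pivot increases $y_m$ at a parameter $s<r_m$. It therefore strictly improves the dual objective of $LP_m$, and is an ordinary dual simplex step. Let Piv be the total number of pivots, and Upd the number of insertions that cause any pivot.

**Theorem 6.** *Let $A\in[-1,1]^{n\times d}$ and $D=\mathbb E(V_1-V_n)$. Then $D\le(\lambda_1-\lambda_n)/\sigma+\ln(nd)$, and*
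$$\mathbb E\,\mathrm{Piv}=O\big(\sigma^{-4}\Lambda^6(1+D)\big),\qquad \mathbb E\,\mathrm{Upd}=O\big(\sigma^{-2}\Lambda^2(1+D)\big).$$
*With probability at least $1-1/(nd)$, for every $m$ the $m$-th output has margin at least $\lambda_m-8\sigma\ln(nd)$ on the first $m$ rows.*

The proof uses four lemmas. Let $y^*_m$ be the weight of row $m$ in the dual optimum of $LP_m$. Insertion $m$ causes a pivot exactly when $y_m^*>0$. For fixed $c$, let $\mathcal L_m(c)$ be the expected $\ell_1$ length of the walk during insertion $m$, and let $D_m(c)=\mathbb E_r(V_{m-1}-V_m)$.

**Lemma 7.** *Fix a generic $c$ and $m\ge2$, and suppose every bounded edge of $Q_m$ has $|I|\le K$. Then $\mathbb E_r\,y_m^*\le D_m(c)$, and*
$$\mathcal L_m(c)\le C\ln(1+K)\ln(n\beta)\Pr_r[y_m^*>0]+K\,D_m(c)+2K/n.$$

*Proof.* For $b\ge0$, let $a_e(b)$ and $\mathbb E_b$ refer to the objective $r-b\,\mathbf e_m$. Since $\int_0^\infty f(s+b)\,db=\Pr[r_m>s]$, equation (2) shows that insertion $m$ crosses $W_e$ with probability
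$$\pi_e=|w_m|\int_0^\infty a_e(b)\,db. \tag{6}$$
The derivative of the optimal value in $b$ is $y_m$, so $\int_0^\infty\mathbb E_b\,y_m\,db=D_m(c)$. Integrating (3) over $b$, with $i=m$ and $h=y_m$, gives
$$\mathbb E_r\,y_m^*=\sum_e\pi_e\ell_e|w_m|\le D_m(c).$$

Now fix $b$ and $\eta\in(0,1]$. A bar denotes the average of the values at the two endpoints of an edge. Put
$$X=\sum_ea_e\ell_e|w_m|,\qquad Y=\sum_ea_e\ell_e(\bar y_m+\eta),\qquad Z=\sum_e\frac{a_e\ell_ew_m^2}{\bar y_m+\eta}.$$
Then $\mathcal L_m(c)=\int_0^\infty X\,db$, and $X^2\le YZ$ by Cauchy–Schwarz.

*Bounding $Y$.* Let $g_i=\ln(1+Ky_i)$. Apply (3) with $h=(y_m+\eta)g_i$ and sum over $i$. Since $\sum_ig_i\le K$, the right side is at most $K(\mathbb E_by_m+\eta)$. On the left, the coefficient of $a_e$ is
$$(\bar y_m+\eta)\sum_iw_i(g_i^+-g_i^-)+\ell_ew_m\sum_iw_i\bar g_i.$$
The second sum is at most $\ln(1+K)$ in absolute value. For the first, Cauchy–Schwarz gives
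$$\sum_iw_i(g_i^+-g_i^-)=\int_e\sum_{i\in I}\frac{w_i^2}{y_i+1/K}\ \ge\ \frac{\ell_e}{1+|I|/K}\ \ge\ \frac{\ell_e}2.$$
Thus $Y\le2K(\mathbb E_by_m+\eta)+2\ln(1+K)X$. Together with $X^2\le YZ$, this yields
$$X\le2\ln(1+K)\,Z+\sqrt{2KZ(\mathbb E_by_m+\eta)}. \tag{7}$$

*Bounding $Z$.* Let $\psi=\ln(1+y_m/\eta)$. By convexity of $1/z$,
$$Z\le\sum_ea_e|w_m|\,|\psi^+-\psi^-|. \tag{8}$$
The increments of $\psi$ telescope along the walk, so (6) gives
$$\int_0^\infty Z\,db\le\ln(1+1/\eta)\Pr_r[y_m^*>0].$$

*Integrating.* Let $b_0=2\beta+2\ln(8n)$. For $b\le b_0$, take $\eta=1/(nb_0)$ and bound the square root in (7) by $Z+K(\mathbb E_by_m+\eta)/2$. This gives
$$\int_0^{b_0}X\,db\le\big(2\ln(1+K)+1\big)\ln(1+nb_0)\Pr_r[y_m^*>0]+\tfrac K2\big(D_m(c)+\tfrac1n\big).$$

For $b>b_0$, take $\eta=1$. Row $m$ can be tight only if $r_m-r_1\ge b-2\beta$. The difference $r_m-r_1$ is logistic, so this has probability at most $e^{2\beta-b}$. By (8) and (3), $Z\le\mathbb E_b\psi\le e^{2\beta-b}$. Then (7) gives $X\le4\sqrt K\,e^{\beta-b/2}$, whose integral over $b>b_0$ is $\sqrt K/n$. ∎

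We record a crude consequence. Always $V_1-V_n\le2\beta+\max_ir_i-r_1$, so $\sum_mD_m(c)\le2\beta+\ln n$. Taking $K=n$ in Lemma 7 shows that
$$n+\sum_m\mathcal L_m(c)\le M^{C_1}\quad\text{for every generic }c. \tag{9}$$
This remains true if columns are deleted. From now on, $K=\lceil C_2\beta^2\Lambda^2\rceil$ with $C_2$ sufficiently large.

**Lemma 8.** *With probability at least $1-M^{-C_1-3}$, every point of $Q_n$ has fewer than $K$ tight columns.*

*Proof.* Approximate $y$ by $y'\in\mathcal N_{1/2}$. Each column tight at $y$ has its value $(B^\top y')_j+c_j$ within $1/4$ of the largest such value.

For fixed $y'$, the variables $\exp(-c_j-(B^\top y')_j)$ are independent exponentials. Call their rates $\rho_j$, their total rate $\rho$, and their minimum $\xi$. Given the minimum and its index, each other variable is at most $e^{1/4}\xi$ independently, with probability at most $\rho_j\xi/3$. So the probability that at least $K-1$ of them are that small is at most
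$$\mathbb E\,(\rho\xi/3)^{K-1}/(K-1)!=3^{-(K-1)}.$$
Take a union bound over $\mathcal N_{1/2}$. ∎

For a label $e$ and $y\in\Delta_I$, define $\zeta=\nabla\ln q_J$, that is,
$$\zeta_i=\sum_{j\in J}B_{ij}-k\sum_jq_jB_{ij}.$$
Let $z_j=(B^\top w)_j-\gamma$ for an edge label and $z=0$ for a vertex label. Set
$$H=k+2\|\zeta\|_\infty+k\sum_jq_j|z_j|.$$
Always $H\le7\beta d\le M^2$. The next lemma shows that $H$ bounds the rate at which edges end.

**Lemma 9.** *For every edge label, $\Pr[\ell_e>0]\le\mathbb E\int_eH$. Moreover, $\Pr[y_m^*>0]\le\mathbb E[y_m^*H]$, where $H$ is evaluated at the dual optimum of $LP_m$.*

*Proof.* The quantity $(\ell_e-\varepsilon)_+$ is the length of the set of points of the edge that stay on it after a step $\varepsilon(w,\gamma)$. This requires $y+\varepsilon w\ge0$, and it tightens column $j$ by $\varepsilon(z_j)_+$. Apply (4) with $\omega_j=e^{\varepsilon(z_j)_+}$, which equals 1 on $J$, and subtract from the case $\omega=\mathbf 1$:
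$$\mathbb E\min(\ell_e,\varepsilon)=C_e\int_{\Delta_I}q_J\Big(1-\mathbf 1\{y+\varepsilon w\ge0\}\,\langle q,\omega\rangle^{-k}\Big).$$
The bracket is at most $\sum_{i\in I}\mathbf 1\{y_i<\varepsilon|w_i|\}+k\ln\langle q,\omega\rangle$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$,
$$\Pr[\ell_e>0]\le C_e\sum_{i\in I}|w_i|\int_{\Delta_{I\setminus i}}q_J+C_e\int_{\Delta_I}q_J\,k\sum_jq_j|z_j|.$$
By (5), each facet integral is at most $\int_{\Delta_I}(k+2\|\zeta\|_\infty)q_J$. This proves the first claim.

For a vertex label with $m\in I$, apply (5) with $i=m$ and $\Gamma=y_mq_J$, which vanishes on the facet. This gives
$$\int_{\Delta_I}q_J=\int_{\Delta_I}y_m\big(k+\langle y-\mathbf e_m,\zeta\rangle\big)q_J\le\int_{\Delta_I}y_mH\,q_J.$$
When $|I|=1$ the inequality is trivial. Multiply by $C_e\Pr[r\in W_e]$ and sum over the labels, using (4) and the independence of $r$ and $c$. ∎

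Let $\mu$ be the measure on triples $(m,e,y)$ defined by
$$\int h\,d\mu=\sum_{m=2}^n\mathbb E\Big[\sum_{e\text{ traversed in insertion }m}\int_eh\ +\ h(\text{dual optimum of }LP_m)\Big].$$

**Lemma 10.** $\mu(H>8K)\le3M^{-3}$.

*Proof.* Given that a face exists, whether it is used depends only on $r$. So by (4), shifting $c$ by $\ln\omega$ multiplies $\mu$ by an explicit density. By (9), the shifted measure has mass at most $M^{C_1}$. Hence, for every nonzero $\omega\ge0$,
$$\int\frac{\prod_{j\in J}\omega_j}{\langle q,\omega\rangle^k}\,d\mu\le M^{C_1}. \tag{10}$$
We treat the three terms of $H$ in turn.

(a) By Lemma 8 and (9), $\mu(k>K)\le M^{-3}$.

(b) Take $\omega_j=\exp(\pm B_{ij}/\beta^2)$. By Hoeffding's lemma, the integrand in (10) is at least $\exp((\pm\zeta_i-k/2)/\beta^2)$. Therefore
$$\mu\big(k\le K,\ \|\zeta\|_\infty>K\big)\le2nM^{C_1}e^{-K/(2\beta^2)}\le M^{-3}.$$

(c) Let $\tau\in\{1,2,4,\dots\}$ with $\tau\le2\beta$. Given an edge label, choose $w'\in\mathcal N_\tau$ approximating $w$ and an index $j_0\in J$. Put
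$$S=\{j:\ |(B^\top w')_j-(B^\top w')_{j_0}|>\tau/2\}.$$
Then $S$ is disjoint from $J$ and contains $\{j:|z_j|>\tau\}$. It belongs to a fixed family of at most $d|\mathcal N_\tau|$ proper subsets of $[d]$.

For $\omega$ the indicator of the complement of $S$, the integrand in (10) is at least $\mathbf 1\{J\cap S=\emptyset\}e^{k\,q(S)}$. Thus
$$\mu\Big(k\,q\{j:|z_j|>\tau\}>K/\tau^2\Big)\le d\,|\mathcal N_\tau|\,M^{C_1}e^{-K/\tau^2}\le M^{-4}.$$
There are at most $M$ values of $\tau$, and $|z_j|\le2\beta$. Outside all the exceptional sets,
$$k\sum_jq_j|z_j|\le k+\sum_\tau2\tau\cdot K/\tau^2\le5K,$$
and so $H\le8K$. ∎

*Proof of Theorem 6.* By Lemmas 9 and 10 and the first claim of Lemma 7,
$$\mathbb E\,\mathrm{Upd}=\sum_m\Pr[y_m^*>0]\le8K\sum_m\mathbb E\,y_m^*+M^2\cdot3M^{-3}\le8KD+1.$$
Use Lemma 7 on the event of Lemma 8, and (9) on its complement. This gives
$$\sum_m\mathbb E\,\mathcal L_m\le C\Lambda^2\,\mathbb E\,\mathrm{Upd}+KD+2K+1=O\big(\Lambda^2K(1+D)\big).$$
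The crossing probabilities $\pi_e$ do not depend on $c$. So Lemmas 9 and 10 give
$$\mathbb E\,\mathrm{Piv}=\sum_m\sum_e\pi_e\Pr[\ell_e>0]\le8K\sum_m\mathbb E\,\mathcal L_m+1=O\big(\Lambda^2K^2(1+D)\big).$$

Let $x^*$ attain $\lambda_n$. Then $V_1\le\beta\lambda_1-r_1+\max c$ and $V_n\ge\beta\lambda_n-\max r+\langle c,x^*\rangle$. The maximum of $p$ standard Gumbel variables is a standard Gumbel variable shifted by $\ln p$. Taking expectations gives the bound on $D$.

With probability at least $1-1/(nd)$, all entries of $r$ and $c$ lie in $[-\ln(nd),3\ln(nd)]$. The margin lost by an optimum of $LP_m$ is at most $\sigma$ times the sum of the ranges of $r$ and $c$. On this event that is at most $8\sigma\ln(nd)$. ∎

*Proof of Theorem 1.* With the artificial row, $\lambda_1=2\lambda$ and $\lambda_m\ge\lambda$ for all $m$. Hence $D\le17\ln(nd)$. Substitute $\sigma=\lambda/(16\ln(nd))$ in Theorem 6. ∎

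### 5.1 The lower bound

*Proof of Theorem 2.* Let $N=n-1$, $d=C_3N$ with $C_3$ a large integer, and $L=\ln(nd)$. Put
$$\sigma=N^{-1/2},\qquad\lambda=16L\sigma,\qquad\kappa=\sqrt N/\ln^3N,\qquad T=\ln^2N.$$
Let $G$ be a standard Gaussian $N\times d$ matrix, and let $U_i$ be independent and uniform on $[0,T]$. The $N$ true examples are the rows of $A=\sigma B$, where
$$B_{ij}=\kappa G_{ij}+U_i+24L.$$

We absorb $24L$ into $t$ and $U_i$ into $r_i$. The matrix is then $\kappa G$, and the $r_i$ are independent with density $\tilde f(s)=(F(s+T)-F(s))/T$ and distribution function $\tilde F$. Averaging (1) gives the first inequality below. The second follows from $1-\tilde F\le1-F$ for large $N$.
$$\tilde f\le1-\tilde F\ \text{ everywhere},\qquad 1-\tilde F\le4T\tilde f\ \text{ on }[-T,\infty). \tag{11}$$

Fix $m\in(N/2,N]$. Below, $Q_m$, the walls and the weights $a_e$ refer to the first $m$ true examples and to the density $\prod_i\tilde f(r_i)$. Let $\mathcal R$ be the set of $r\in\mathbb R^m$ with $\max r\le10\ln N$ for which some $y^0\in\Delta_m$ satisfies
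$$\langle r,y^0\rangle\ge0,\qquad\kappa\max_j(G^\top y^0)_j\le1.$$
Define $\tilde a_e$ as $a_e$, with $W_e\cap\mathcal R$ in place of $W_e$.

**Step 1: a good event.** Put $k_0=N/\ln^9N$ and $\rho=\sqrt N/\ln^{22}N$. Let $\mathcal E$ be the event that $(G,c)$ has the following five properties. Each holds with probability $1-o(1)$.

1. All $|G_{ij}|\le\ln N$, and all row averages of $G$ are at most $\ln N/\sqrt N$ in absolute value. Also $\max c\le2\ln N$, and fewer than $k_0/2$ columns have $c_j>10\ln\ln N$. These follow from tail bounds and Markov's inequality.

2. For every $y\in\mathbb R^m$, some column has $c_j\ge1$ and $(G^\top y)_j\ge\|y\|_2$. Indeed, at least $d/4$ columns have $c_j\ge1$, and each halfspace $\{g:\langle g,y\rangle\ge\|y\|_2\}$ has Gaussian measure above $0.15$. By the $\varepsilon$-net theorem [HW87], $CN$ independent samples hit all these halfspaces.

3. For $k\ge k_0$, every $(k+1)\times k$ submatrix of $G$ has operator norm at most $C\sqrt{k\ln\ln N}$. There are $e^{O(k\ln\ln N)}$ such submatrices, and each norm exceeds $2\sqrt{k+1}+v$ with probability at most $e^{-v^2/2}$.

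4. If $\|w\|_2=1$ and $\|w\|_1\le\rho$, then $G^\top w$ has no $k_0$ equal entries. We use the small-ball method [Men15]. By property 1, a common value $\gamma$ has $|\gamma|\le\rho\ln N$. Its multiplicity is at most $\sum_j\chi((G^\top w)_j-\gamma)$, where $\chi(v)=(1-|v|\ln^{10}N)_+$. For fixed $(w,\gamma)$ this sum has mean at most $d/\ln^{10}N$. By symmetrization and contraction [LT91], taking the supremum adds at most $C\ln^{10}N\cdot\sqrt d\,\rho\ln N$ in expectation. Both terms are $o(k_0)$.

5. For each $i\le m$, with probability at least $1-N^{-3}$ over the other coordinates of $r$, those coordinates are at most $10\ln N$ and admit a vector $y^0$ as above with $y^0_i=0$. To see this, take $y^0$ uniform on $\{i'\ne i:r_{i'}\ge0\}$. Except with probability $N^{-\omega(1)}$ this set has at least $m/(10T)$ elements, and then each $\kappa(G^\top y^0)_j$ has variance $O(\ln^{-4}N)$. The joint failure probability over $(G,r)$ is at most $N^{-8}$, and Markov's inequality applies.

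The event $\mathcal E$ is invariant under permutations of the first $m$ rows. By property 1, on $\mathcal E$ the entries of $A$ lie in $[-1,1]$ and the uniform $x$ has margin at least $\lambda$.

**Step 2: reduction to counting walls.** For $r\in\mathcal R$, averaging the constraints with $y^0$ shows that every feasible $(x,t)$ has $t\le1$. The artificial row is then satisfied whenever its own noise is at most $8L-1$. That event is independent of everything else and has probability above $1/2$.

On that event, an edge of $Q_m$ is traversed during the insertion of example $m$ whenever line $m$ crosses $W_e\cap\mathcal R$ at some $s<r_m$. Let $\mathrm{Piv}_m$ count the pivots of this insertion. By (2), (11), the exchangeability of the rows and $\|w\|_1=1$,
$$\mathbb E[\mathbf 1_{\mathcal E}\,\mathrm{Piv}_m]\ \ge\ \frac12\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{e:\ell_e>0}|w_m|\tilde a_e\Big]=\frac1{2m}\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{e:\ell_e>0}\tilde a_e\Big]. \tag{12}$$

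**Step 3: optimal points.** Assume $\mathcal E$, and let $(y,u)$ be optimal for some $r\in\mathcal R$. Comparison with $y^0$ gives $u-\langle r,y\rangle\le1+2\ln N$. Property 2 gives $u\ge1+\kappa\|y\|_2$. Hence
$$\kappa\|y\|_2\le12\ln N,\qquad\sum_{i:\,r_i\le-T/2}y_i\le24/\ln N. \tag{13}$$
An edge with $\tilde a_e>0$ therefore has $k\ge\|y\|_2^{-2}-1\ge k_0$. By property 4, its direction has $\|w\|_2\le1/\rho$.

At any point of such an edge, property 3 shows that at least half the columns of $J$ have $(G^\top y)_j\le C\sqrt{\ln\ln N}\,\|y\|_2$. By property 1, one of them has $c_j\le10\ln\ln N$. So every point of the edge is *regular*, meaning that
$$\kappa\|y\|_2\le12\ln N,\qquad1\le u\le C\kappa\|y\|_2\sqrt{\ln\ln N}+10\ln\ln N.$$

**Step 4: the total length is large.** Fix $(G,c)$. Let $\Delta y_i$ denote the jumps of $y_i$ along line $i$, occurring at parameters $s$. We have
$$\sum_i\mathbb E_r\sum_{\text{jumps}}(1-\tilde F(s))\,\Delta y_i=\sum_i\mathbb E_r\,y_i=1. \tag{14}$$
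By (2), the same sum with $\tilde f$ in place of $1-\tilde F$ equals $\sum_ea_e\ell_e\|w\|_2^2$. Using (11) and $\|w\|_2^2\ge1/N$,
$$\sum_ea_e\ell_e\le N. \tag{15}$$

Now assume $\mathcal E$. By property 5, jumps outside $\mathcal R$ contribute at most $N(N^{-3}+N^{-10})$ to (14). Since $y_i$ is monotone along line $i$ and $\Pr[-T\le r_i\le-T/2]\ge1/3$, jumps with $s<-T$ contribute at most
$$3\,\mathbb E_r\sum_{i:\,r_i\le-T/2}y_i,$$
which is $o(1)$ by (13) and property 5. The remaining jumps contribute at least $1/2$. By (11), $\sum_e\tilde a_e\ell_e\|w\|_2^2\ge1/(8T)$. With Step 3,
$$\sum_e\tilde a_e\ell_e\ge\frac{\rho^2}{8T}=\frac N{8\ln^{46}N}. \tag{16}$$

**Step 5: long edges contribute little.** Let $\delta=\ln^{C_4}N/N$. Fix an edge label, and condition only on the columns $J$ of $G$ and on $c_J$. This fixes $a_e$ and the line containing the edge. At least $N$ other columns remain independent.

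Let $p=(y,u)$ be a regular point of this line with $y\ge0$. Let $w_\perp$ be the component of $w$ orthogonal to $y$. From $\sum w_i=0$ and $\sum y_i=1$ we get $\|w\|_2\le(1+\sqrt N\|y\|_2)\|w_\perp\|_2$. Hence $\kappa\|w_\perp\|_2\ge1/(13\ln^7N)$.

For $j\notin J$, the variable $\kappa(G^\top y)_j+c_j$ has density at least $\ln^{-C}N$ on $[0,u]$. Indeed, each point of this interval can be written as $\kappa\|y\|_2\,g_0+c_0$, with $0\le g_0\le C\sqrt{\ln\ln N}$ and $0\le c_0\le10\ln\ln N$. It suffices to integrate the Gaussian variable over $[g_0-1/(12\ln N),\,g_0]$.

Put $\varepsilon=\delta/(26\ln^7N)$. The slack of column $j$ at $p$ thus lies in $[0,\varepsilon]$ with probability at least $\varepsilon\ln^{-C}N$. Given $(G^\top y)_j$ and $c_j$, its change over a step $\delta(w,\gamma)$ is Gaussian with standard deviation at least $2\varepsilon$. That change exceeds $\varepsilon$ in absolute value with probability at least $1/2$, and then one of the points $p\pm\delta(w,\gamma)$ is infeasible. So, for $C_4$ large,
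$$\Pr\big[\text{both }p\pm\delta(w,\gamma)\in Q_m\big]\le\Pr[p\in Q_m]\,\big(1-\tfrac12\varepsilon\ln^{-C}N\big)^N\le\Pr[p\in Q_m]/N.$$

On an edge longer than $4\delta$, the points $p$ with both $p\pm\delta(w,\gamma)$ on the edge make up at least half its length. Integrate over regular $p$, and use Step 3, $\tilde a_e\le a_e$ and (15):
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{e:\ell_e>4\delta}\tilde a_e\ell_e\Big]\le\frac2N\,\mathbb E\sum_ea_e\ell_e\le2. \tag{17}$$

**Conclusion.** By (16) and (17),
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{e:\ell_e>0}\tilde a_e\Big]\ge\frac1{4\delta}\Big(\frac N{16\ln^{46}N}-2\Big)\ge\frac{N^2}{\ln^{O(1)}N}.$$
Sum (12) over $m\in(N/2,N]$. The matrices with entries in $[-1,1]$ and margin at least $\lambda$ contribute at least $N^2/\ln^{O(1)}N$ to the expected number of pivots. Some fixed such matrix therefore attains this bound, and $N^2\ge\lambda^{-4}$. ∎

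## 6 Discussion

A large margin controls the work of the simplex algorithm over a whole stream, as it does for the Perceptron. Up to logarithms, at most $\lambda^{-2}$ examples cause an update in expectation, matching Novikoff's bound. In the worst case, returning to an exactly optimal vertex by the shadow vertex rule costs a further factor of $\lambda^{-2}$.

### 6.1 Adaptive streams and other pivot rules

Consider any simplex method on the $\ell_1$ program that starts with one feature, brings in at most one feature per pivot, and maintains a positive margin.

The stream must be fixed in advance. An adaptive adversary can present the row that is $-1$ on every feature used so far and $+1$ elsewhere, for as long as an unused feature remains. This stream has margin 1 and forces $d-1$ pivots. A deterministic method can be simulated in advance, so randomization is necessary as well.

Every such method also needs $\Omega(\lambda^{-2})$ pivots on some fixed stream. Take a normalized Hadamard matrix of order $d\ge\lambda^{-2}$, and present the rows $\lambda\mathbf 1\pm h/2$ for each of its nonconstant rows $h$. The uniform $x$ has margin $\lambda$. Any $x$ with positive margin has $d\|x\|_2^2\le1+4\lambda^2d$, and so uses at least $1/(5\lambda^2)$ features.

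Theorem 2 concerns only the shadow vertex rule. Whether another rule can bring the total from $\lambda^{-4}$ closer to $\lambda^{-2}$ remains open.
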